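\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Zhat}{\widehat{Z}}
\newcommand{\ICov}{\mathrm{ICov}}
\newcommand{\Df}{\mathrm{D}_f}

\title{Partition Function Estimation via Markov's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block and Shetty showed that the number of samples needed to estimate a partition function to multiplicative accuracy is governed by the integrated coverage of the target by the proposal. We give a short, self-contained proof of their theorem. Our estimator is the root of one monotone equation involving a product over the samples. Markov's inequality for the product bounds its upper tail, and Markov's inequality for the reciprocal bounds its lower tail. The argument uses no truncation of the sample, variance bound, division into blocks, or other concentration inequality. We also prove the matching lower bound, including its dependence on the failure probability. Bounds in terms of $f$-divergences and the original guarantee for median-of-means follow in a few lines each, and all constants are explicit.
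\end{abstract}

\section{Introduction}

Many tasks in Bayesian statistics, statistical physics, and approximate counting come down to estimating a normalizing constant. In the most basic version, one draws $X_1,\dots,X_n$ from a proposal $\mu$, observes the weights $\lambda(X_i)=Z\cdot\frac{d\nu}{d\mu}(X_i)$ for a target $\nu$, and must recover $Z$. The weights may have infinite variance. Block and Shetty \cite{bs} identified the quantity that takes the place of the variance, the \emph{integrated coverage} $\ICov_M(\nu\|\mu)$ (Definition~\ref{def:cov}). Their main theorem is the following.

\begin{theorem}[Informal version of Theorems~\ref{thm:ub} and~\ref{thm:lb}; {\cite[Theorem 1]{bs}}]\label{thm:main}
Over the pairs satisfying $\ICov_M(\nu\|\mu)\lesssim\eps M$, the sample complexity of estimating $Z$ within a factor $1\pm\eps$ is $\Theta(M/\eps)$.
\end{theorem}

Most of the work in \cite{bs} goes into the upper bound, which is proved in stages. The weights are split into a bulk and a tail. The bias and variance of the bulk are bounded and combined through Bernstein's and Young's inequalities, and the tail is treated separately. Finally, the success probability is amplified by a median over blocks and a Chernoff bound. Chebyshev's inequality could replace Bernstein's, but the other stages would remain. This leads us to ask: \emph{can the high-probability guarantee be read off from the definition of integrated coverage in one step?}

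It can, for a different estimator. Fix a level $k>0$ and let $\Zhat_k$ be the solution $z$ of
\begin{equation}\label{eq:est}
W(z):=\prod_{i=1}^n\Big(1+\frac{k\,\lambda(X_i)}{nz}\Big)=e^k .
\end{equation}
Replacing each factor $1+u$ by $e^u$ would give the sample mean. With the factors as they are, $\ee[W]$ is controlled by the mean of the weights alone, while $\ee[1/W]$ is controlled by the integrated coverage. Each of these two expectations bounds one tail of $\Zhat_k$, and that is the whole proof. The product comes from the logarithmic smoothing of Sakhi et al.\ \cite{sakhi}, and the idea of solving for $z$ comes from Catoni \cite{catoni} and Huber \cite{huber}. Our contribution is to combine them into a direct proof of the upper bound.

Section~\ref{sec:setup} fixes notation and Section~\ref{sec:results} states the results. Section~\ref{sec:mom} applies the method to the estimator used in \cite{bs}. Section~\ref{sec:proof} proves both halves of Theorem~\ref{thm:main} in full, and Section~\ref{sec:related} compares the argument with earlier work. The appendices contain only consequences, and the main proof does not use them.

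\section{Problem Setup and Preliminaries}\label{sec:setup}

Let $\mu,\nu$ be probability measures on a space $\mathcal X$, and write $r=d\nu/d\mu$. We do not assume absolute continuity: we set $r=\infty$ on a $\mu$-null set carrying the singular part of $\nu$. Thus $\ee_\mu[r]\le1$, and $\ee_\mu[r\,\phi(r)]=\ee_\nu[\phi(r)]$ whenever $\phi\ge0$ and $\phi(\infty)=0$.

Let $\lambda=Zr$ for an unknown $Z>0$. As in \cite{bs}, an estimator is a function of i.i.d.\ samples $X_1,\dots,X_n\sim\mu$ and the values $\lambda(X_1),\dots,\lambda(X_n)$. We call it \emph{$(\eps,\delta)$-accurate} for $\nu$ if, whatever the value of $Z$, its output lies in $[(1-\eps)Z,(1+\eps)Z]$ with probability at least $1-\delta$. Throughout, $\eps,\delta\in(0,1)$.

\begin{definition}[Integrated Coverage \cite{bs}]\label{def:cov}
For $M>0$,
\[
\ICov_M(\nu\|\mu)=\int_0^M\nu(r\ge s)\,ds=\ee_\nu[\min(r,M)].
\]
\end{definition}

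The second equality is the tail formula for an expectation. The next definition is needed only for the corollaries.

\begin{definition}[$f$-Divergence]\label{def:f}
For a convex $f:[0,\infty)\to[0,\infty)$ with $f(1)=f'(1)=0$, let
\[
\Df(\nu\|\mu)=\ee_\mu[f(r)]+\nu(r=\infty)f'(\infty),
\qquad
\gamma_f(a)=\inf\{y\ge1: f(y)/y\ge a\}.
\]
\end{definition}

Finally, we check that \eqref{eq:est} defines an estimator. If some weight is positive, $W$ decreases continuously and strictly from $\infty$ to $1$ on $(0,\infty)$, so there is exactly one root. If all weights vanish, then $W\equiv1$ and we put $\Zhat_k=0$. In both cases, for every $z>0$,
\begin{equation}\label{eq:mono}
\Zhat_k>z\iff W(z)>e^k,
\qquad\qquad
\Zhat_k<z\iff W(z)<e^k .
\end{equation}

\section{Main Results}\label{sec:results}

\subsection{Upper Bounds for Estimation}

The first result is \cite[Theorem 4]{bs}, under the same hypothesis and with an explicit constant.

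\begin{theorem}\label{thm:ub}
Suppose that $\ICov_M(\nu\|\mu)\le\eps M/4$. If $k>0$ and $n\ge2kM$, then
\[
\pp\Big(\frac{Z}{1+\eps}\le\Zhat_k\le(1+\eps)Z\Big)\ge1-2e^{-k\eps/2}.
\]
In particular, for $k=2\log(2/\delta)/\eps$, the estimator $\Zhat_k$ is $(\eps,\delta)$-accurate whenever
\[
n\ge\frac{4M\log(2/\delta)}{\eps}.
\]
\end{theorem}

This choice of $k$ requires no knowledge of $M$, $\mu$, or $\nu$. If $M$ is known, one can instead take $k=n/(2M)$, which gives one estimator for all confidence levels at once. A pointwise inequality, given in Appendix~\ref{app:f}, turns the theorem into a bound under an $f$-divergence constraint.

\begin{corollary}\label{cor:ub}
Suppose that $f(y)/y^2$ is non-increasing on $[c,\infty)$ for some $c\ge1$, and that $\Df(\nu\|\mu)\le D$ for some $D>0$. For $k=2\log(2/\delta)/\eps$, the estimator $\Zhat_k$ is $(\eps,\delta)$-accurate whenever
\[
n\ge\frac{4\log(2/\delta)}{\eps}\cdot\max\Big\{\gamma_f\Big(\frac{6D}{\eps}\Big),\ \frac{12c}{\eps}\Big\}.
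\]
\end{corollary}

This is \cite[Theorem 5]{bs} with $c$ in place of $c^2$.\footnote{The statement printed in \cite{bs} omits the factor $\log(1/\delta)$ from the second term, although the median-of-means proof there incurs it. The factor is needed. For $f(y)=(y-4)_+$, estimating the bias of a coin known to lie in $[1/4,1/2]$ is an instance with $\Df=0$, and this classically takes order $\log(1/\delta)/\eps^2$ samples.}

\subsection{Lower Bounds}

As in \cite{bs}, necessity is meant in the worst case over a family of targets.

\begin{theorem}\label{thm:lb}
Let $\mu$ be non-atomic and let $M\ge8/\eps$. There are two targets $\nu$, both satisfying $\ICov_M(\nu\|\mu)\le\eps M/4$, such that any estimator that is $(\eps,\delta)$-accurate for both has
\[
n\ge\frac{M\log(1/(2\delta))}{32\,\eps}.
\]
\end{theorem}

Taking $\delta=1/3$ gives the $\Omega(M/\eps)$ bound of \cite[Theorem 7]{bs}. Theorems~\ref{thm:ub} and~\ref{thm:lb} concern the same class of targets, so its sample complexity is $\Theta(M\log(1/\delta)/\eps)$ for all $\delta\le1/3$. The restriction on $M$ loses only a constant factor, because the class is empty unless $M\ge3/\eps$ (see the end of Section~\ref{sec:ubproof}). The same two-point argument applies to $f$-divergences.

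\begin{corollary}\label{cor:lb}
Let $\mu$ be non-atomic, $\eps\le1/2$, and $C>0$, and suppose that $h=\gamma_f(C/(4\eps))$ lies in $[2,\infty)$. Any estimator that is $(\eps,\delta)$-accurate for every $\nu$ with $\Df(\nu\|\mu)\le C+f(1-2\eps)$ has $n\ge h\log(1/(2\delta))/(4\eps)$.
\end{corollary}

This has the form of \cite[Theorem 8]{bs}, but with $2\eps$ in place of $\eps$ inside $f$ and $\gamma_f$. Section~\ref{sec:related} explains the change.

\section{Application: The Sample Mean and Median-of-Means}\label{sec:mom}

Theorem~\ref{thm:main} asks only that some estimator succeed. The one used in \cite{bs}, median-of-means, has the additional merit that it does not depend on $\eps$. Its guarantee also follows from the lemma behind Theorem~\ref{thm:ub}, as we show in Appendix~\ref{app:mom}.

\begin{proposition}\label{prop:mom}
Suppose that $\ICov_M(\nu\|\mu)\le\eps M/4$ and $m\ge10M/\eps$. Then the mean of $m$ independent weights is $(\eps,3/8)$-accurate, and the median of $b\ge32\log(1/\delta)$ independent such means is $(\eps,\delta)$-accurate.
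\end{proposition}

\section{Proof of the Main Theorem}\label{sec:proof}

\subsection{Upper Bound on Sample Complexity}\label{sec:ubproof}

Integrated coverage enters the proof only through the following lemma.

\begin{lemma}\label{lem:key}
If $\ICov_M(\nu\|\mu)\le\eps M/4$ and $0<t\le1/M$, then
\[
\ee_\mu\Big[\frac1{1+tr}\Big]\le1-t(1-\eps/4)\le e^{-t(1-\eps/4)} .
\]
\end{lemma}

\begin{proof}
We use $\frac1{1+u}=1-\frac{u}{1+u}$ and change measure, and then use $\frac1{1+u}\ge1-\min(u,1)$ with $u=tr\le r/M$:
\[
\ee_\mu\Big[\frac1{1+tr}\Big]
=1-t\,\ee_\nu\Big[\frac1{1+tr}\Big]
\le1-t\,\ee_\nu\Big[1-\frac{\min(r,M)}{M}\Big]
\le1-t(1-\eps/4).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
For fixed $z$, the product $W(z)$ has independent factors $1+t\,r(X_i)$, where $t=kZ/(nz)$. We combine \eqref{eq:mono} with Markov's inequality at two values of $z$.

\medskip\noindent\textbf{Upper Tail.} At $z=(1+\eps)Z$ we have $nt=k/(1+\eps)$. Since $\ee_\mu[r]\le1$,
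\[
\pp(\Zhat_k>z)\le e^{-k}\,\ee[W(z)]\le e^{-k}(1+t)^n\le e^{-k\eps/(1+\eps)}\le e^{-k\eps/2}.
\]

\noindent\textbf{Lower Tail.} At $z=Z/(1+\eps)$ we have $nt=(1+\eps)k$, so $t\le2k/n\le1/M$. By Lemma~\ref{lem:key},
\[
\pp(\Zhat_k<z)\le e^{k}\,\ee[1/W(z)]\le e^{k-k(1+\eps)(1-\eps/4)}=e^{-k\eps(3-\eps)/4}\le e^{-k\eps/2}.
\]
Adding the two bounds proves the first claim. The second follows because $1/(1+\eps)\ge1-\eps$.
\end{proof}

The lemma also explains the range of $M$ in Theorem~\ref{thm:lb}. By Jensen's inequality its left side is at least $1/(1+t)$, and at $t=1/M$ this forces $M\ge4/\eps-1\ge3/\eps$.

\subsection{Lower Bound on Sample Complexity}\label{sec:lbproof}

Following \cite{bs}, we hide part of the target's mass on a set that the sample is likely to miss.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\rho=(1-\eps)^2$, so that $1-\rho\le2\eps$. For $h>1$, choose a set $A$ with $\mu(A)=p:=(1-\rho)/(h-\rho)$. Let $r_h$ equal $h$ on $A$ and $\rho$ elsewhere. Then $\ee_\mu[r_h]=1$, so $r_h$ is the density of a probability measure $\nu_h$. Consider the two instances
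\[
\lambda\equiv\rho\quad(\nu=\mu,\ Z=\rho)
\qquad\text{and}\qquad
\lambda=r_h\quad(\nu=\nu_h,\ Z=1).
\]
No output is correct for both, since $(1+\eps)\rho<1-\eps$. When the sample misses $A$, the two instances produce the same data, so the estimator fails on at least one of them. Hence
\begin{equation}\label{eq:two}
2\delta\ge(1-p)^n=\Big(1+\frac{1-\rho}{h-1}\Big)^{-n}\ge e^{-2\eps n/(h-1)},
\qquad\text{so}\qquad
n\ge\frac{h-1}{2\eps}\log\frac1{2\delta}.
\end{equation}
Taking $h=1+M/16$ gives the stated bound on $n$. It remains to check the coverage. Clearly $\ICov_M(\mu\|\mu)\le1\le\eps M/4$. Since $r_h^2=(h+\rho)r_h-h\rho$, we also have
\[
\ICov_M(\nu_h\|\mu)\le\ee_\mu[r_h^2]=1+(h-1)(1-\rho)\le1+\frac{\eps M}{8}\le\frac{\eps M}{4}.\qedhere
\]
\end{proof}

\section{Discussion and Related Work}\label{sec:related}

We have reduced the upper bound of Block and Shetty to estimating the expectations of $1+tr$ and of its reciprocal. We close by recording where the ingredients come from.

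\paragraph{Partition Function Estimation.}
Integrated coverage, Theorem~\ref{thm:main}, and the passage to $f$-divergences through the monotonicity of $f(y)/y$ and $f(y)/y^2$ are due to Block and Shetty \cite{bs}. Earlier, Chatterjee and Diaconis \cite{cd} analyzed importance sampling by truncating the density ratio. Our lower bound uses the construction of \cite{bs}, which is of a kind familiar from heavy-tailed mean estimation \cite{dllo}, and we claim no new idea for it. We made two adjustments. First, we leave the height $h$ free, whereas the proof of \cite[Theorem 7]{bs} fixes $M=(1+\eps)/\eps$. Second, our two partition functions have ratio $(1-\eps)^2$. With the ratio $1-\eps$ used there, the two intervals of correct outputs overlap. The second adjustment accounts for the constants in Corollary~\ref{cor:lb}.

\paragraph{Logarithmic Smoothing and Betting.}
The work closest to our upper bound is that of Sakhi, Aouali, Alquier, and Chopin \cite[Section 3.3]{sakhi} on off-policy evaluation. For nonnegative variables $w_i$ and a fixed $t$, they study $(nt)^{-1}\sum_i\log(1+tw_i)$ and bound both of its tails, one of them in terms of $\ee[w^2/(1+tw)]$. Our two tail estimates at a fixed $z$ are in substance theirs. When $\nu\ll\mu$, $w=r$, and $t=1/M$, their quantity lies between $\frac12\ICov_M(\nu\|\mu)$ and $\ICov_M(\nu\|\mu)$. Applied to unnormalized weights, however, their estimator would need $t$ of order $1/(MZ)$, which involves the unknown $Z$. Equation~\eqref{eq:est} avoids this by fixing the value of the product and solving for the scale. Similar products underlie confidence bounds based on betting \cite{wsr,ryu}.

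\paragraph{Robust Mean Estimation.}
Defining an estimator as a monotone root and applying Markov's inequality at two test points is Catoni's method \cite{catoni}. Huber \cite{huber} uses a scale-equivariant version to obtain relative error, assuming a known bound on the relative variance. Their influence functions lie between $-\log(1-u+u^2/2)$ and $\log(1+u+u^2/2)$. For nonnegative, uncentered weights, the single function $\log(1+u)$ serves for both tails. Dang, Lee, Song, and Valiant \cite{dlsv} analyze median-of-means assuming only a finite mean, in terms of a trimmed bias and variance, and prove lower bounds near every distribution. The use of the Laplace transform for the lower tail of a nonnegative sum, as in Appendix~\ref{app:mom}, is classical; see Maurer \cite{maurer}.

\appendix

\section{Proofs of the $f$-Divergence Bounds}\label{app:f}

Write $g(y)=f(y)/y$ for $y>0$, and $g(\infty)=f'(\infty)$. Since $f$ is convex and nonnegative with $f(1)=0$, the function $g$ is continuous and non-decreasing on $[1,\infty)$. Changing measure gives $\ee_\nu[g(r)]\le\Df(\nu\|\mu)$.

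\begin{proof}[Proof of Corollary~\ref{cor:ub}]
Let $M=\max\{\gamma_f(6D/\eps),\,12c/\eps\}$, which we may assume is finite. Then $g(M)\ge6D/\eps>0$. For every $y\in(0,\infty]$,
\[
\min(y,M)\le c+M\,\frac{g(y)}{g(M)}.
\]
Indeed, this is trivial for $y\le c$. For $c\le y\le M$ it follows from $g(y)/y\ge g(M)/M$, and for $y\ge M$ it follows from $g(y)\ge g(M)$. Putting $y=r$ and taking expectations under $\nu$ gives
\[
\frac{\ICov_M(\nu\|\mu)}{M}\le\frac cM+\frac{D}{g(M)}\le\frac{\eps}{12}+\frac{\eps}{6}=\frac{\eps}{4},
\]
so Theorem~\ref{thm:ub} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lb}]
Use the two instances of Section~\ref{sec:lbproof} with the given $h$. By continuity, $g(h)=C/(4\eps)$. Since $h\ge2$, we have $p\le2\eps/(h-1)\le4\eps/h$. As $f$ is non-increasing on $[0,1]$ and $\rho\ge1-2\eps$,
\[
\Df(\nu_h\|\mu)\le f(\rho)+p\,f(h)\le f(1-2\eps)+C .
\]
Also $\Df(\mu\|\mu)=0$. The claim now follows from \eqref{eq:two} and $h-1\ge h/2$.
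\end{proof}

\section{Proof of Proposition~\ref{prop:mom}}\label{app:mom}

By scaling, assume $Z=1$. Let $S$ be the mean of $m$ weights and put $V=(m/M)(1-\eps/4-S)$. Since $e^{-u}\le1/(1+u)$ for $u\ge0$, Lemma~\ref{lem:key} with $t=1/M$ gives $\ee[e^V]\le1$. By Markov's inequality,
\[
\pp(S<1-\eps)\le\pp(V>7.5)\le e^{-7.5}.
\]
For the upper tail, $\ee[S]\le1$ and $V_+\le e^V$ give
\[
\ee[(S-1)_+]\le\ee[(1-S)_+]\le\frac\eps4+\frac Mm\,\ee[V_+]\le\frac\eps4+\frac{\eps}{10},
\]
so $\pp(S>1+\eps)\le0.35$. Thus $S$ fails with probability $q\le0.35+e^{-7.5}<3/8$.

The median of $b$ independent copies of $S$ fails only if at least half of the copies do. This has probability
\[
\sum_{j\ge b/2}\binom bj q^j(1-q)^{b-j}\le\big(4q(1-q)\big)^{b/2}\le\Big(\frac{15}{16}\Big)^{b/2}\le e^{-b/32}\le\delta,
\]
which completes the proof. \qed

\end{document}
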